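# How Far General-Purpose Convexification Can Strengthen Lot-Sizing Formulations

Claude

*Autonomous unpublished manuscript*

Barany, Van Roy and Wolsey reformulate lot-sizing problems with the $(l,S)$ inequalities of span at most $k$. We study how much work general-purpose procedures need to complete such a formulation of one item over $T$ periods. For all positive demands, the split rank is exactly $\lceil\log_2\lceil (T-1)/(k+2)\rceil\rceil$ and the Sherali–Adams rank is exactly $(T-k-3)^+$. For constant demand and $k\le\sqrt T$, the Lasserre hierarchy reaches the convex hull at degree $T^{1/4}$, up to a logarithmic factor. The exponent becomes $1/2$ if its multipliers may involve only the set-up variables. For constant demand, $k\ge0$, and an objective consisting of nonnegative storage and set-up costs, the worst ratio of the optimum to the degree-$r$ bound is $1+\sqrt{T/(r^2(r^2+k))}$, up to a factor $O(\log^2T)$.

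(INVENTORY/PRODUCTION—LOT SIZING; INTEGER PROGRAMMING—CUTTING PLANES, SUMS OF SQUARES)

This paper concerns relaxations of the single-item lot-sizing set $X$, defined for $T\ge3$ by

$$s_{t-1}+x_t=d_t+s_t\quad\forall t,\qquad s_0=s_T=0,\qquad y_1=1,\tag{1}$$

$$x_t\ge0,\qquad s_t\ge0,\qquad x_t\le d_{tT}y_t,\qquad 0\le y_t\le1\quad\forall t,\tag{2}$$

with $y$ integer. The variables $x_t,s_t,y_t$ are production, stock and set-up. All demands are positive, and $d_{tl}=d_t+\dots+d_l$. We choose units so that $\min_t d_t=1$, and put $N=d_{1T}$. Thus constant demand means $N=T$.

For $C=\{1,\dots,l\}\setminus S$, the $(l,S)$ inequality of Barany, Van Roy and Wolsey (1984a) is $F(l,C)\ge0$, where

$$F(l,C)=s_l+\sum_{t\in C}(d_{tl}y_t-x_t)=\sum_{t\le l,\ t\notin C}x_t+\sum_{t\in C}d_{tl}y_t-d_{1l}.\tag{3}$$

Together with (1) and (2), these inequalities describe $\operatorname{conv}(X)$ (Barany et al. 1984b). Those with $l=T$, $1\in C$ or $C=\emptyset$ already follow from (1) and (2).

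In their computations the three authors add only inequalities of small *span* $l-\min C$, and leave the rest to a general-purpose code. Let $Q=Q_{-1}$ be the polytope (1)–(2). Let $Q_k$ be obtained by adding all inequalities of span at most $k$. We ask how far the standard convexification procedures can improve $Q_k$. For constant demand and $k\le\sqrt T$ the answers are as follows.

| Procedure | Needed to reach $\operatorname{conv}(X)$ |
|---|---|
| Split cuts | exactly $\lceil\log_2\lceil (T-1)/(k+2)\rceil\rceil$ rounds |
| Lasserre | degree $\Omega(T^{1/4})$ and $O(T^{1/4}\log T)$ |
| Lasserre, multipliers in $y$ only | degree $\Omega(T^{1/2})$ and $O(T^{1/2}\log T)$ |
| Sherali–Adams | exactly level $(T-k-3)^+$ |

The general theory of mixed 0–1 programs gives a bound linear in $T$ for each procedure (Balas et al. 1993, Sherali and Adams 1994). For the related mixing inequalities, Dash and Günlük (2009) give a linear upper bound on the split rank, and Dey (2011) a logarithmic lower bound. Dey and Shah (2022) prove an exponential lower bound for branch and bound on lot sizing. Van Vyve and Wolsey (2006) study truncated formulations.

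The closest results on sums of squares concern the derivation of $\sum_{t=1}^n y_t\ge1$ from $\sum_{t=1}^n y_t\ge1/P$, with $P\ge2$. There the degree is $\sqrt n$ up to a factor $O(\log P)$ (Kurpisz 2019, Kurpisz et al. 2021). We know of no published determination of any entry in the table. The exponent $1/4$ is the main result: multipliers in the continuous variables give a polynomial saving over the square root that governs the 0–1 case.

Split ranks are determined in §1. The lower bounds for the other procedures are in §2, and the low-degree certificates are constructed in §3. In §4 we determine, up to logarithmic factors, the worst-case quality of the bound for every $r\ge1$ and $k\ge0$.

## 1. The Split Rank of the $(l,S)$ Inequalities

The split closure of a convex set $R$ is the intersection, over all integer $(\pi,\pi_0)$, of

$$\operatorname{conv}\big(R\cap(\{\pi y\le\pi_0\}\cup\{\pi y\ge\pi_0+1\})\big).$$

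The split rank of an inequality is the number of closures needed to make it valid (Cook et al. 1990).

Two comparisons will be used repeatedly. Divide $C$ into a nonempty initial part $C_1$ and the remainder $C_2$. Put $j=\max C_1$ and $Y=\sum_{t\in C_1}y_t$. The two forms of (3) show that, on $Q$,

$$F(l,C)\ge F(l,C_2)-NY,\tag{4}$$

$$F(l,C)\ge F(j-1,C_1\setminus\{j\})+d_{jl}(Y-1).\tag{5}$$

Now fix $l<T$ and $\emptyset\ne C\subseteq\{2,\dots,l\}$, and write $C^+=C\cup\{l+1\}$. For $t\in C^+$ define $z_t\in X$ as follows. It has set-ups exactly in $\{1,t,l+1\}$, and $x_1=d_{1,t-1}$. If $t\le l$, it has $x_t=d_{tl}+\frac12d_{l+1,T}$. All remaining production is in period $l+1$.

Then $F(l,C)=0$ at each $z_t$. Let $\omega$ be the direction that moves one unit of production from period 1 to period $l+1$, leaving $y$ unchanged. Along $\omega$, the function $F(l,C)$ decreases at unit rate.

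**PROPOSITION 1.** *Let $u,v\in C^+$ with $v-u\ge k+2$. Every constraint of $Q_k$ whose slack decreases along $\omega$ has positive slack at $z_u$ or at $z_v$.*

PROOF. This is clear for $x_1\ge0$. Every other such constraint has the form $F(j,D)\ge0$, since $s_j=F(j,\emptyset)$ and $d_{tT}y_t-x_t=F(T,\{t\})$. By (3), $1\notin D$, and either $j\le l$ or $l+1\in D$.

*Case 1.* $l+1\in D$. The slack at $z_u$ is $x_u-d_{ul}$ or $d_{uj}-d_{ul}$. Both are positive.

*Case 2.* $j<v-1$. The slack at $z_v$ is $d_{1,v-1}-d_{1j}>0$.

*Case 3.* $v-1\le j\le l$. Then $j-u\ge k+1$, so $u\le j$ and $u\notin D$. The slack at $z_u$ is $x_1+x_u-d_{1j}>0$. Q.E.D.

Let $\nu(A)$ be the least number of intervals of $k+2$ consecutive integers that cover $A$.

**THEOREM 2.** *For $l<T$ and $\emptyset\ne C\subseteq\{2,\dots,l\}$, the split rank of $F(l,C)\ge0$ relative to $Q_k$ is $\lceil\log_2\nu(C^+)\rceil$.*

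PROOF. We prove the upper bound by induction, allowing $C=\emptyset$. If $\nu(C^+)=1$, the inequality is a constraint of $Q_k$.

If $2^{i-1}<\nu(C^+)\le2^i$ with $i\ge1$, divide $C$ so that $\nu(C_1)$ and $\nu(C_2\cup\{l+1\})$ are at most $2^{i-1}$. Both $F(l,C_2)\ge0$ and $F(j-1,C_1\setminus\{j\})\ge0$ then have rank at most $i-1$. Use (4) when $Y\le0$ and (5) when $Y\ge1$.

For the lower bound we use a halving argument as in Dey (2011). Let $z=\sum_{t\in A}\theta_tz_t$ be a convex combination with positive weights, where $\nu(A)>2^i$. We claim that $z+\delta\omega$ lies in the $i$th closure for all small $\delta>0$. Since this point violates the inequality, the claim with $A=C^+$ finishes the proof.

For $i=0$, apply Proposition 1 to $\min A$ and $\max A$.

For $i\ge1$, a split divides $A$ into $A_1$ and $A_2$ according to the side containing $z_t$. We may assume $\nu(A_1)>2^{i-1}$. Put $\theta=\sum_{A_1}\theta_t$ and $z'=\sum_{A_1}\theta_tz_t/\theta$. For small $\delta$, the point $z'+(\delta/\theta)\omega$ lies in closure $i-1$. It has the same $y$ as $z'$, so it lies on one side of the split. Finally,

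$$z+\delta\omega=\theta\big(z'+(\delta/\theta)\omega\big)+\sum_{t\in A_2}\theta_tz_t .$$

There are finitely many possible sets $A_1$, so one bound on $\delta$ serves all splits. Q.E.D.

**COROLLARY.** *The split rank of $Q_k$ is $\lceil\log_2\lceil (T-1)/(k+2)\rceil\rceil$.*

PROOF. The largest value of $\nu(C^+)$ occurs at $C^+=\{2,\dots,T\}$. Q.E.D.

## 2. Lower Bounds for the Lifting Hierarchies

Write the inequalities defining $Q_k$ as $g_j\ge0$. Let $\mathcal V$ be the set of solutions of (1) with $y$ binary and no sign restrictions on $x$ or $s$. A *certificate of degree $r$* for a polynomial $p$ is an identity

$$p=\sigma_0+\sum_j\sigma_jg_j\quad\text{on }\mathcal V,\tag{6}$$

where each multiplier $\sigma_j$ is a sum of squares of polynomials and every term has degree at most $r$.

The degree-$r$ bound of Lasserre (2001) for an objective $W$ is the supremum of the numbers $B$ such that $W-B$ has such a certificate. The hierarchy *reaches the convex hull* when all valid linear inequalities have certificates.

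A *product certificate* may also contain terms $\sigma_J\prod_{j\in J}g_j$. Our main lower bound allows these. It therefore covers the moment form of the hierarchy too: the constant 1 is interior to the cone of polynomials with degree-$r$ product certificates, so that cone has no duality gap.

Level $r$ of Sherali and Adams (1994) uses (6) with different multipliers. They are nonnegative combinations of products of at most $r$ factors $y_t$ or $1-y_t$.

**PROPOSITION 3.** *For $l$ and $C$ as in Theorem 2, the Sherali–Adams rank of $F(l,C)\ge0$ relative to $Q_k$ is $|\{t\in C:t<l-k\}|$. Hence $Q_k$ has rank $(T-k-3)^+$.*

PROOF. Take $C_1=\{\alpha\}$ with $\alpha=\min C$. Multiply (4) by $1-y_\alpha$ and (5) by $y_\alpha$, and add. This derives the inequality from $F(l,C\setminus\{\alpha\})\ge0$ at the cost of one level. Repetition gives the upper bound.

Conversely, consider any derivation. For small $\delta>0$, some term $\pi(y)g_j$ is negative at $z_{l+1}+\delta\omega$, where $\pi$ is a product of factors $y_t$ and $1-y_t$. Thus $g_j$ vanishes at $z_{l+1}$ and decreases along $\omega$.

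Let $t\in C$ with $t<l-k$. By Proposition 1, $g_j(z_t)>0$. All terms vanish at $z_t$, so $\pi$ vanishes there. The set-up vectors of $z_t$ and $z_{l+1}$ differ only in $y_t$. Hence $\pi$ contains the factor $1-y_t$. Q.E.D.

We write $\mathrm{Ch}_n$ for the Chebyshev polynomial of degree $n$ and use the following classical facts.

- If $P$ has degree at most $n$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le n^2$ there (Markov), and $|P|\le|\mathrm{Ch}_n|$ outside.
- For $u\ge0$, $\mathrm{Ch}_n(1+u)\le\cosh(n\sqrt{2u})$ and $\mathrm{Ch}_n'(1+u)\le n^2\,\mathrm{Ch}_n(1+u)$.

The next proof combines two arguments. One is extrapolation in a continuous variable, in the spirit of Stengle (1996). The other is symmetrization in the binary variables, as in Nisan and Szegedy (1994). Each contributes a factor $r^2$, which explains the fourth root.

**THEOREM 4.** *Let $d_t=1$ for all $t$, let $k\ge0$, and let $q$ be an integer with $1\le q\le T/4$. The objective*

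$$W=s_1+q\sum_{t=2}^{q+1}y_t$$

*has minimum $q$ on $X$. Suppose $W-B$ has a product certificate of degree $r$ over $Q_k$, whose terms have degree at most $n$ in $(x,s)$, where $1\le n\le r$. Then*

$$B\le k+4r^2+5600\,n^2q^2/T .$$

PROOF. A plan either has a set-up in $\{2,\dots,q+1\}$ or has $s_1\ge q$. The value $q$ is attained by setting up in periods 1 and 2. Thus the minimum is $q$, and $B\le q$.

Put $m=2r^2+2$ and $a=m+k$. The assertion is immediate if $a\ge q$, or $B\le a$, or $n^2q\ge T$. Assume that none of these holds.

*A family of points.* Let $D=\{2,\dots,m+1\}$. For $A\subseteq D$, let $z(A)\in\mathcal V$ have set-ups in $A\cup\{1,q+2\}$, with $x_1=1+a$, $x_{q+2}=T-1-a$ and no other production.

Call a constraint *bad* if it is violated at $z(\emptyset)$. No bad constraint involves a variable $y_t$ with $t\in D$. This is clear for (2). If $F(l,C)\ge0$ has span at most $k$ and $C$ meets $D$, then $l\le a+1$. The first lot therefore covers periods $1,\dots,l$, and (3) is nonnegative.

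Let $\mathcal G$ be the set of terms of the certificate that contain a bad constraint as a factor. Put

$$H(A)=\sum_{G\in\mathcal G}G(z(A)).$$

The other terms are nonnegative at $z(\emptyset)$, so

$$H(\emptyset)\le a-B.\tag{7}$$

*The continuous variables.* Let $A\ne\emptyset$ and choose $t\in A$. Starting at $z(A)$, move $\xi$ units of production from period $q+2$ to period $t$. For $q\le\xi\le T/2$ the resulting point is in $X$, and $W-B\le q|A|$ there.

Along this line each $G\in\mathcal G$ is a polynomial $P_G(\xi)$ of degree at most $n$. It has a root in $[0,q]$, because its bad factor is negative at $0$ and nonnegative at $q$. On $[q,T/2]$ we have $P_G\ge0$ and $\sum_GP_G\le q|A|$.

Let $\xi_0,\dots,\xi_n$ be the extremal points of $\mathrm{Ch}_n$ rescaled to $[q,T/2]$, and let $L_0,\dots,L_n$ be their Lagrange polynomials. All roots of $L_i'$ lie in this interval, so $|L_i'|\le|L_i'(0)|$ on $[0,q]$. Therefore

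$$|P_G(0)|\le q\sum_i|L_i'(0)|\,P_G(\xi_i).$$

The signs of $L_i'(0)$ alternate. Hence $\sum_i|L_i'(0)|$ is the absolute derivative at $0$ of the rescaled Chebyshev polynomial. The interval has length at least $T/4$, and $q/T<1/n^2$. This derivative is therefore at most $(8/T)n^2\cosh4\le224n^2/T$. Summing over $\mathcal G$ gives

$$|H(A)|\le\beta|A|\quad(A\ne\emptyset),\qquad\text{where }\beta=224\,n^2q^2/T.\tag{8}$$

*The binary variables.* The function $H$ has degree at most $r$ in the incidence vector of $A$. Its average over sets of size $w$ is thus a polynomial $h(w)$ of degree at most $r$.

Write $h(w)=h(1)+(w-1)R(w)$. By (8), $|R|\le3\beta$ at $2,\dots,m$. Let $M=\max_{[2,m]}|R|$. This interval has length $2r^2$, so Markov's inequality gives $|R'|\le M$ on it. Hence $M\le3\beta+M/2$, that is, $M\le6\beta$.

It follows that $|R(0)|\le M\,\mathrm{Ch}_r(1+2/r^2)\le24\beta$, and so $|h(0)|\le25\beta$. By (7), $B\le a+25\beta$. Q.E.D.

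**COROLLARY.** *For constant demand and $k\le\sqrt T$, reaching the convex hull requires degree $\Omega(T^{1/4})$, even with product certificates. Certificates (6) with multipliers in $y$ only require degree $\Omega(T^{1/2})$.*

PROOF. We may assume that $T$ is large and $k\ge0$. For the first statement take $n=r$ and $q=\lceil2\sqrt T\rceil$. For the second take $n=1$ and $q=\lfloor T/11200\rfloor$. Q.E.D.

## 3. Certificates of Low Degree

In this section all certificates are over $Q$ and have the form (6), without products of constraints. We write $p\succeq p'$ when $p-p'$ has a certificate.

Certificates can be added, and multiplied by sums of squares. On $\mathcal V$, any product of factors $y_t$ and $1-y_t$ is a square. By Farkas' lemma, an affine function that is nonnegative on $Q$ has a certificate of degree one. Three further rules will be needed.

**(a)** A univariate polynomial $P$ that is nonnegative on $[\alpha,\beta]$ can be written as

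$$P(u)=\sigma_0+\sigma_1(u-\alpha)+\sigma_2(\beta-u),$$

with sums of squares $\sigma_i$ and terms of degree at most $\deg P+1$. This follows from the Markov–Lukács theorem and the identity $vw(v+w)=v^2w+w^2v$, applied to $v=u-\alpha$ and $w=\beta-u$. Consequently $\alpha\preceq p\preceq\beta$ implies $P(p)\succeq0$.

**(b)** Let $v,w$ be affine, with values in $[0,N]$ on $Q$. If $P$ has degree $n$ and $|P|\le\eta$ on $[0,N]^2$, then $P(v,w)\succeq-4(n+1)^2\eta$ in degree $O(n)$. Indeed, expand $P$ in products $UU'$ of rescaled Chebyshev polynomials in $v$ and in $w$. Each coefficient has absolute value at most $4\eta$, and by (a),

$$2(1\pm UU')=(U\pm U')^2+(1-U^2)+(1-U'^2)\succeq0 .$$

**(c)** We may use the relation $x_ty_t=x_t$ at the cost of a constant factor in the degree. On $\mathcal V$,

$$x_t(1-y_t)=(1-y_t)^2x_t,\qquad -x_t(1-y_t)=(1-y_t)^2(d_{tT}y_t-x_t).$$

Every polynomial $p$ equals $\frac14(p+1)^2-\frac14(p-1)^2$. Hence every multiple of $x_t(1-y_t)$ has a certificate.

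We begin with a polynomial version of the disjunction in §1. The use of a Chebyshev polynomial to distinguish $Y=0$ from $Y\ge1$ follows the knapsack work cited above.

**PROPOSITION 5.** *For $C\ne\emptyset$, $F(l,C)$ has a certificate of degree $O(\sqrt{|C|}\log N)$ with multipliers in $y$ only.*

PROOF. Let $m=|C|$, and take $|C_1|=\lceil m/2\rceil$ in (4) and (5). On $\mathcal V$, the functions $Y$, $Y(Y-1)$ and $m+1-Y$ are sums of squares. Suppose a polynomial $R$ vanishes at $0$ and is nonnegative on $[1,m+1]$. Applying (a) to $R(u)/u$ shows that $R(Y)$ is a sum of squares on $\mathcal V$, of degree $\deg R+O(1)$.

Multiplying $1-u$ by a rescaled Chebyshev polynomial gives a polynomial $p$ of degree $O(\sqrt m\log N)$ with

$$p(0)=1,\qquad |p(u)|\le(u-1)/N^3\quad\text{on }[1,m+1].$$

Since $m\le N$ and $d_{jl}\ge1$, the preceding observation applies to both

$$1-p(u)^2\qquad\text{and}\qquad R(u)=(1-p(u)^2)\,d_{jl}(u-1)-Nu\,p(u)^2.$$

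Multiply (4) by $p(Y)^2$ and (5) by $1-p(Y)^2$, and add:

$$F(l,C)\succeq p(Y)^2F(l,C_2)+(1-p(Y)^2)\,F(j-1,C_1\setminus\{j\})+R(Y).$$

Both sets on the right have at most $m/2$ elements. The recursion ends with stock variables, and its degrees add as a geometric series. Q.E.D.

The next result replaces a product of two nonnegative functions, which (6) does not allow.

**PROPOSITION 6.** *Let $g$ be affine with $0\le g\le M$ on $Q$, and let $0<\delta\le M$. If $\mu$ has degree at most $n$ and $\mu\succeq-\delta/(2M)$ in degree $n$, then*

$$\mu g+\delta(1-\mu)^2\succeq0$$

*in degree $O(n+\sqrt{M/\delta})$.*

PROOF. Let $i$ be the least even integer with $i^2\ge M/\delta$. Put $\theta=\delta/M$ and

$$e(g)=\theta g+(1-\theta)\frac{M}{2i^2}\big(1-\mathrm{Ch}_i(1-2g/M)\big).$$

For even $i$, $\mathrm{Ch}_i(u)\ge1+i^2(u-1)$ on the whole real line. Thus $g-e$ is nonnegative for all real $g$, and so is a sum of squares. On $[0,M]$ we have $\theta g\le e\le2\delta$. Now

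$$\mu g+\delta(1-\mu)^2=\Big(\mu+\frac\theta2\Big)(g-e)+\delta\Big(1-\mu-\frac e{2\delta}\Big)^2+\Big[e-\frac{e^2}{4\delta}-\frac\theta2(g-e)\Big].$$

The bracket is at least $(e-\theta g)/2\ge0$ on $[0,M]$, so (a) applies to it. Q.E.D.

We come to the main construction. When the set-up coefficients are large, it is enough to locate the first *sizeable* lot. Polynomials in cumulative production can do this, however many periods are involved.

**PROPOSITION 7.** *Let $1\le\Lambda\le N$, and divide $C$ into an initial part $C_1$ and the remainder $C_2$. Suppose that $b=F(l,C_2)$ has a certificate of degree $n_0$ and that $b\le2N$ on $Q$. If $\max\{d_{tl},\Lambda\}\le a_t\le N$ for $t\in C_1$, then*

$$G=b+\sum_{t\in C_1}(a_ty_t-x_t)$$

*has a certificate of degree $O(n_0+\sqrt{N/\Lambda}\,\log N)$.*

PROOF. Renumber the periods of $C_1$ as $1,\dots,m$. Put $V_t=x_1+\dots+x_t$, $V_0=0$, $V=V_m$, and

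$$g_t=b+a_t-(V-V_{t-1}),\qquad h_t=b+a_t-x_t=g_t+V-V_t.$$

On $Q$, production from any period through $l$ is at most the demand of those periods plus $s_l$. Hence $0\le g_t\le3N$ on $Q$.

*Step 1. Approximating polynomials.* Put $\lambda=\Lambda/8$ and $\eta=N^{-K}$, where $K$ is a large absolute constant. The functions $e^{-v/(2\lambda)}$ and $1/(v+a_t)$ are analytic and bounded by $e^2$ for $\operatorname{Re}v\ge-\Lambda/2$. This half-plane contains the Bernstein ellipse of $[0,2N]$ with parameter $\zeta=1+\sqrt{\Lambda/N}$.

By Bernstein's theorem (Trefethen 2013, Theorem 8.2), these functions have degree-$n$ approximations on $[0,2N]$ with error at most $2e^2\zeta^{-n}/(\zeta-1)$. We therefore obtain polynomials $\kappa$ and $\rho_t$, respectively, with error at most $\eta$ and degree

$$n=O\big(K\sqrt{N/\Lambda}\,\log N\big).$$

Starting from error $\eta/2$ and adding a constant, we arrange that $\kappa(0)=1$. Put $\chi=\kappa^2$.

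Below, $\varepsilon$ denotes a positive number bounded by $(nN)^c\eta$, where $c$ is independent of $K$. Its value may change from line to line. For sufficiently large $K$, all these numbers are below $1/(1000N^3)$. Each term formed below is a product of boundedly many polynomials of degree $O(n+n_0)$, which gives the asserted degree.

Let $v,w$ be affine with values in $[0,N]$ on $Q$, and put $z=w/\lambda$. By Taylor's formula, the expression

$$\chi(v)-\Big(1+z+\frac{z^2}2\Big)\chi(v+w)-\frac{z^3}2\int_0^1(1-\theta)^2\chi\big(v+(1-\theta)w\big)\,d\theta$$

would vanish if $\chi(v)$ were $e^{-v/\lambda}$. It is therefore a polynomial bounded by $\varepsilon$ on $[0,N]^2$. The integral is a sum of squares. Rule (b) now gives

$$\chi(v)-\chi(v+w)+\varepsilon\succeq\frac{w^2}{2\lambda^2}\chi(v+w)\succeq0.\tag{9}$$

Define

$$\bar\chi=\chi(V),\qquad\tau_t=\chi(V_{t-1})-\chi(V_t),\qquad A_t=\sum_{u\ne t}\tau_u=1-\bar\chi-\tau_t,$$

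$$\psi_t=h_t\rho_t(b),\qquad\varphi_t=1-\psi_t,\qquad\mu_t=\tau_t+\bar\chi\varphi_t^2,\qquad\Pi=\sum_{u<t}y_uy_t.$$

The polynomial $\tau_t$ is divisible by $x_t$, so (c) lets us identify $\tau_t$ with $y_t\tau_t$. From (9) and (a), for $u<t$,

$$-\varepsilon\preceq\tau_t\preceq1+\varepsilon,\qquad\tau_t\preceq\chi(V_u)+\varepsilon,\qquad\tau_u+\tau_t\preceq1+\varepsilon,\tag{10}$$

$$x_t^2\bar\chi\preceq x_t^2\chi(V_t)+\varepsilon\preceq2\lambda^2\tau_t+\varepsilon.\tag{11}$$

The first statement of (10), and (11), hold for every $t$.

Next, $\varphi_t=x_t\rho_t(b)+e_t(b)$, where $e_t(v)=1-(v+a_t)\rho_t(v)$. On $[0,2N]$ we have $|e_t|\le\varepsilon$, $\rho_t^2\le2/\Lambda^2$ and $v\rho_t(v)^2\le1/(2\Lambda)$. Since $2x_t^2\rho_t^2+2e_t^2-\varphi_t^2$ is a square, rule (a) gives

$$b\varphi_t^2\preceq x_t^2/\Lambda+\varepsilon,\qquad\varphi_t^2\preceq4x_t^2/\Lambda^2+\varepsilon.$$

Multiplying by the square $\bar\chi$ and using (10) and (11), we get

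$$\bar\chi b\varphi_t^2\preceq\frac\lambda4\tau_t+\varepsilon,\qquad\bar\chi\varphi_t^2\preceq\frac18+\varepsilon.\tag{12}$$

*Step 2. Two identities.* For each $t$ we have $G=g_t+\sum_ua_uy_u-a_t-V_{t-1}$. Multiply by $\tau_t$, sum over $t$, and use (c):

$$(1-\bar\chi)G=\sum_ty_t(\tau_tg_t+a_tA_t)-\sum_{u<t}y_uy_t\,x_u\tau_t.\tag{13}$$

Direct expansion, again using (c), gives

$$G=b\Big(1-\sum_ty_t\varphi_t\Big)^2+\sum_ty_t(h_t-b\psi_t^2)-2b\sum_{u<t}y_uy_t\varphi_u\varphi_t.\tag{14}$$

Moreover,

$$h_t-b\psi_t^2=h_t\varphi_t^2+x_t\psi_t^2+\frac\Lambda2\psi_t^2+h_t^2\rho_t\Big[2-\Big(2b+a_t+\frac\Lambda2\Big)\rho_t\Big].$$

On $0\le b\le2N$, the coefficient of $h_t^2$ in the last term is within $\varepsilon$ of $(a_t-\Lambda/2)/(b+a_t)^2$. That quantity is at least $1/(18N^2)$, so the coefficient is positive. By (a),

$$h_t-b\psi_t^2\succeq g_t\varphi_t^2+\frac\Lambda2\psi_t^2.$$

Multiply (14) by $\bar\chi$ and add (13):

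$$G\succeq\sum_ty_t\Big(\mu_tg_t+a_tA_t+\frac\Lambda2\bar\chi\psi_t^2\Big)-\sum_{u<t}y_uy_t\big(x_u\tau_t+2\bar\chi b\varphi_u\varphi_t\big).\tag{15}$$

No error has entered (15). Every error introduced from now on will be multiplied by a product of two distinct set-up variables.

*Step 3. The pair terms.* Let $u<t$. We have $(x_u-\lambda)^2\tau_t\succeq-\varepsilon$. With (10) and (11), this gives

$$x_u\tau_t\preceq\frac\lambda2\tau_t+\frac{x_u^2}{2\lambda}\chi(V_u)+\varepsilon\preceq\lambda(\tau_u+\tau_t)+\varepsilon.$$

Since $\bar\chi b(\varphi_u-\varphi_t)^2\succeq0$, (12) gives

$$2\bar\chi b\varphi_u\varphi_t\preceq\frac\lambda4(\tau_u+\tau_t)+\varepsilon.$$

Also,

$$\sum_{u<t}y_uy_t(\tau_u+\tau_t)=\sum_ty_tA_t,\qquad y_tA_t\succeq-\varepsilon y_t\sum_{u\ne t}y_u.\tag{16}$$

As $a_t-\frac54\lambda\ge\Lambda/2$, (15) becomes

$$G\succeq\sum_ty_t\Big(\mu_tg_t+\frac\Lambda2\big(A_t+\bar\chi\psi_t^2\big)\Big)-\varepsilon\Pi.\tag{17}$$

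*Step 4. The products $\mu_tg_t$.* By (10), $0\preceq1-A_t/2\preceq2$. Hence $(1-A_t/2)^2\preceq4$ by (a). The identity

$$A_t-\tfrac12A_t^2=A_t(1-A_t/2)^2+\tfrac12A_t^2(1-A_t/2),$$

together with (16), yields

$$\sum_ty_tA_t\succeq\tfrac12\sum_ty_tA_t^2-\varepsilon\Pi.$$

Further, $1-\mu_t=A_t+\bar\chi\psi_t(1+\varphi_t)$. By (12), $\bar\chi(1+\varphi_t)^2\preceq2\bar\chi+2\bar\chi\varphi_t^2\preceq3$. Therefore

$$(1-\mu_t)^2\preceq2A_t^2+6\bar\chi\psi_t^2.$$

Substitution in (17) gives

$$G\succeq\sum_ty_t\Big(\mu_tg_t+\frac\Lambda{12}(1-\mu_t)^2\Big)-\varepsilon\Pi.$$

Since $\mu_t\succeq-\varepsilon$, Proposition 6 applies with $M=3N$ and $\delta=\Lambda/24$. It leaves

$$G\succeq\frac\Lambda{24}\sum_ty_t(1-\mu_t)^2-\varepsilon\Pi.\tag{18}$$

*Step 5. Removal of the error.* For $u\ne t$, (10) and (12) give $\mu_u+\mu_t\preceq3/2$. Hence

$$(1-\mu_u)^2+(1-\mu_t)^2\succeq\tfrac12(2-\mu_u-\mu_t)^2\succeq\tfrac18.$$

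Because $y_t(m-\sum_{u\ne t}y_u)$ is a sum of squares on $\mathcal V$, it follows that

$$\sum_ty_t(1-\mu_t)^2\succeq\frac1m\sum_{u<t}y_uy_t\big[(1-\mu_u)^2+(1-\mu_t)^2\big]\succeq\frac\Pi{8m}.$$

Now $m\le N$ and $\Lambda\ge1$, so (18) gives $G\succeq(\Lambda/(192m)-\varepsilon)\Pi\succeq0$. Q.E.D.

**THEOREM 8.** *For all positive demands, the Lasserre hierarchy over $Q$ reaches $\operatorname{conv}(X)$ at degree*

$$O\big(\min\{N^{1/4},T^{1/2}\}\log N\big).$$

*For constant demand and $k\le\sqrt T$, the least such degree over $Q_k$ is $\Omega(T^{1/4})$ and $O(T^{1/4}\log T)$.*

PROOF. It suffices to certify every $F(l,C)$. Proposition 5 gives degree $O(T^{1/2}\log N)$.

For the other bound, take $\Lambda=\sqrt N$ and $C_2=\{t\in C:d_{tl}<\Lambda\}$. Since all demands are at least one, $|C_2|\le\Lambda$. Thus $b=F(l,C_2)\le N+\Lambda^2=2N$ on $Q$. Proposition 5 certifies $b$ in degree $O(N^{1/4}\log N)$. Now apply Proposition 7 with $a_t=d_{tl}$.

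The lower bound is the corollary to Theorem 4. Q.E.D.

## 4. The Quality of the Bound Below the Convex Hull

Let demand be constant, and consider objectives $\sum_t(p_ts_t+f_ty_t)$ with $p,f\ge0$. Let $Z$ be the optimum and $Z_{r,k}$ the degree-$r$ Lasserre bound over $Q_k$. In particular, $Z_{1,k}$ is the linear programming bound.

**THEOREM 9.** *For constant demand, $r\ge1$ and $k\ge0$, put*

$$\Gamma=\sqrt{\frac{T}{r^2(r^2+k)}}.$$

*Every objective of the above form satisfies $Z\le O(1+\Gamma\log^2T)\,Z_{r,k}$. Some such objective has $Z>0$ and $Z\ge\Omega(1+\Gamma)\,Z_{r,k}$, even if product certificates are allowed.*

PROOF. The second statement is trivial when $\Gamma<4$. Otherwise put $q=\lfloor(r^2+k)\Gamma\rfloor$, which is at most $T/4$. Theorem 4 with $n=r$ gives $Z=q$ and $Z_{r,k}=O(r^2+k)$.

For the first statement, let $\rho$ be the point of $[1,\sqrt T]$ nearest to $r/(K\log T)$, where $K$ is a sufficiently large constant. Put

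$$M=\max\{k+1,\lfloor\rho^2\rfloor\},\qquad\Lambda=T/\rho^2,\qquad Y_{t,n}=y_t+\dots+y_{t+n-1}.$$

For $t+n-1\le T$, the following inequalities have certificates of degree $r$ over $Q_k$:

$$s_{t-1}\ge n(1-Y_{t,n})\qquad(n\le M),\tag{19}$$

$$s_{t-1}\ge n-\max\{n,\Lambda\}\,Y_{t,n}.\tag{20}$$

When $\rho=1$, both follow linearly from $Q_k$. Otherwise (19) follows from $Q_k$ or from Proposition 5, and (20) is Proposition 7 with $C_2=\emptyset$.

Let $(x,y,s)$ minimize the objective over $Q$ subject to (19) and (20). By linear programming duality, its cost is at most $Z_{r,k}$. Put

$$\gamma=\max\{2,\sqrt{\Lambda/M}\}=O(1+\Gamma\log^2T).$$

Let $n_t$ be the largest $n\in\{0,\dots,T-t+1\}$ with $Y_{t,n}<1/\gamma$. If $n_t\ge2\Lambda/\gamma$, then (20) gives $s_{t-1}\ge n_t/2$. Otherwise $n_t\le2\gamma M$, and (19) gives $s_{t-1}\ge\frac12\min\{n_t,M\}$. In either case,

$$n_t\le4\gamma s_{t-1}.$$

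Now use the standard rounding by a random shift. Choose $\theta$ uniformly in $[0,1)$. Set up in period $t$ if the interval $(\gamma Y_{1,t-1},\gamma Y_{1,t}]$ meets $\theta+\mathbb Z$. Let each lot cover demand until the next set-up.

Period 1 is always chosen, and period $t$ is chosen with probability at most $\gamma y_t$. Either there is a set-up in $\{t,\dots,t+n_t\}$, or $t+n_t=T+1$. So the stock entering period $t$ is at most $n_t$. The expected cost is therefore at most $4\gamma Z_{r,k}$. Q.E.D.

Of the inequalities added in $Q_k$, this upper bound uses only those where $C$ is an interval ending at $l$. These are the ones generated by Barany et al. (1984a), so Theorem 9 also holds for their smaller formulation.

## 5. Conclusions

The procedures considered here complete a truncated lot-sizing formulation at very different rates. Each round of split cuts doubles the number of windows that can be joined. Each Sherali–Adams level gains one period. For constant demand, the Lasserre hierarchy lies between them with exponent $1/4$. Adding all inequalities of span up to $\sqrt T$ does not change this exponent.

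The rank and degree upper bounds apply item by item to the multi-item capacitated problem with positive demands. They bound the effort needed to attain its full $(l,S)$ bound. The lower bounds already hold for one item with nonbinding capacity.

We have not removed the logarithmic factors in Theorems 8 and 9. Nor have we determined the Lasserre degree needed to reach the convex hull when $k$ is much larger than $\sqrt T$.
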